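# The Runtime of the Compact Genetic Algorithm under Genetic Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *compact genetic algorithm* (cGA) learns from duels between two samples of its own distribution, with step size $1/K$. Its runtime on the $n$-bit OneMax function is known when $K$ exceeds a threshold of order $\sqrt n\ln n$. Below this threshold, earlier work gave a lower bound $\Omega(K^{1/3}n+n\ln n)$ and suggested that the runtime is bimodal in $K$. We prove that the expected runtime is $\Theta(n\sqrt K+n\ln n)$ for $C\ln n\le K\le c\sqrt n$. For $\ln^2n\ll K\ll\sqrt n$ it is $(1+o(1))\,n\sqrt{\pi K/2}$. Bimodality follows.

## 1 Introduction

The cGA of Harik, Lobo and Goldberg (1999) is one of the simplest estimation-of-distribution algorithms. It maintains a product distribution on $\{0,1\}^n$ and draws two strings per iteration. Wherever they differ, it moves the marginal by $1/K$ toward the better string. Its standard benchmark is OneMax, where the fitness $|x|$ of a string is its number of ones.

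When $K$ is large, all marginals rise steadily. When $K$ is below $\sqrt n$, random fluctuations, called *genetic drift*, first send many of them to the wrong end of their range. Their recovery is hard to analyse. Each recovering bit adds noise to the duels, and this noise determines how many other bits recover. The runtime in this regime has remained open (Lengler, Sudholt and Witt, 2021).

The same feedback drives the dueling bandit algorithm REX3 of Gajane, Urvoy and Clérot (2015). Their idea is to evaluate an arm relative to the learner's own current strategy, which gives identities that hold however the environment varies. Two steps of our analysis resemble it. We express the drift of each bit as an advantage in a duel against the current distribution. We then compare the noise with a reference read off that same distribution. The source term cancels in this comparison for every value of the advantage, so we need not know how the advantage evolves.

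### Main contribution

We prove an upper bound $O(n\sqrt K+n\ln n)$ for all $K$ from $C\ln n$ up to the previously understood range. To our knowledge, no polynomial upper bound was known there.

We also raise the lower bound from $K^{1/3}n$ to $n\sqrt K$ and find the leading constant. The runtime is therefore of order $n\ln n$ for logarithmic $K$ and of order $n^{5/4}$ near $K=\sqrt n$, before it returns to order $n\ln n$.

### Outline

Section 2 reviews earlier results and fixes notation. Section 3 describes the algorithm. Sections 4.1 and 4.2 give the upper and lower bounds, and Section 5 concludes. The upper bound is sketched in Appendix A and proved in Appendix B.

## 2 Previous Work and Notations

### 2.1 Relative exponential weighing

REX3 draws two independent arms $x,y$ from its strategy $p$ and observes the outcome $s$ of their duel. It updates the weight of each arm $z$ with

$$\hat c_z=\mathbf 1[z=x]\frac{s}{2p(x)}-\mathbf 1[z=y]\frac{s}{2p(y)}.$$

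Lemma 1 of Gajane et al. (2015) shows that $\mathbb E\hat c_z$ is the expected outcome of a duel between $z$ and a sample of $p$. When the arms are strings compared by OneMax, and a fair coin breaks ties, this reads

$$\mathbb E\hat c_z=\mathbb E_{y\sim p}\operatorname{sgn}(|z|-|y|).\tag{1}$$

### 2.2 Previous work on the compact genetic algorithm

Droste (2006) gave the first runtime analysis, and Krejca and Witt (2020) survey the area. Let $T$ be the number of iterations until the all-ones string is sampled. For polynomially bounded $K$, Sudholt and Witt (2019) prove

$$\mathbb ET=\Omega(K\sqrt n+n\ln n),\qquad \mathbb ET=O(K\sqrt n)\ \text{ if }K\ge C_1\sqrt n\ln n,\tag{2}$$

where $C_1$ is a constant. We use (2) only in the corollaries.

The closest work is Lengler, Sudholt and Witt (2021). They identify the feedback between sampling variance and recovery, and prove $\mathbb ET=\Omega(K^{1/3}n+n\ln n)$ for $K=O(\sqrt n/\ln^2n)$. They suggest a second efficient regime at logarithmic $K$. Such a regime is known for a related algorithm, the UMDA (Dang, Lehre and Nguyen, 2019; Witt, 2019).

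Several of our tools are classical. The decomposition of a bit's motion into a fair step and a bias of order one over the standard deviation is standard in the cGA papers above. Our functions $f_j$ are the duality functions of the Moran model with selection, associated with the ancestral selection graph of Krone and Neuhauser (1997). Appendix B.5 uses exponential potentials in the manner of Hajek (1982).

### 2.3 Notations

As usual, the marginals are confined to $[1/n,1-1/n]$, and $1/2-1/n$ is assumed to be a multiple of $1/K$. Thus $m=K(1-2/n)$ is an even integer. Bit $i$ has marginal $p_i=1/n+k_i/K$, where $k_i\in\{0,\dots,m\}$ is its *level*. Let $N_k$ be the number of bits at level $k$.

A bit at level $k$ has variance

$$w(k)=w_0+\frac{k(m-k)}{K^2},\qquad w_0=\frac1n\Big(1-\frac1n\Big).$$

The *sampling variance* is $V=\sum_iw(k_i)\ge1/2$.

For a function $f$ of the level, put $\nabla^\pm f(k)=f(k\pm1)-f(k)$, with $\nabla^+f(m)=\nabla^-f(0)=0$. Put $\nabla^2=\nabla^++\nabla^-$. The symbol $\Delta$ denotes the change in one iteration, and $\mathbb E\Delta$ is conditional on the current state.

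The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive absolute constants. Throughout, $n$ is sufficiently large and

$$C_0\ln n\le K\le\sqrt n\ln^2n,\tag{3}$$

where $C_0$ is a large absolute constant. With $\Lambda=\ln^8m$, this implies

$$m^4/n^2\lesssim\Lambda,\qquad m^3\ln^2m=o(n^2),\qquad m^{7/4}\le n^{0.9}.\tag{4}$$

## 3 The Compact Genetic Algorithm as a Dueling Learner

**Algorithm 1: cGA on OneMax**

1. Set $k_i=m/2$ for every $i$.
2. For $t=1,2,\dots$, repeat steps 3 to 5.
3. Draw $x,y$ independently from the product distribution $p$ with marginals $p_i$.
4. Set $s=\operatorname{sgn}(|x|-|y|)$, or draw $s=\pm1$ uniformly in case of a tie.
5. Add $\xi_i=s(x_i-y_i)$ to each $k_i$, and clip the result to $[0,m]$.

At step 4, ties are often resolved in favour of $x$. This gives the same process, since $x$ and $y$ are exchangeable.

Step 5 is the first-order effect of a REX3 update on the marginals:

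$$\xi_i=2\sum_zp(z)\,\hat c_z\,z_i.\tag{5}$$

Ollivier et al. (2017) give a related description of the cGA as a natural gradient method.

## 4 Analysis

The first lemma says that all bits have nearly the same advantage, and that second moments can be bounded as if there were no selection.

**Lemma 1.** *Let $\beta_i=\mathbb E\operatorname{sgn}\big(1+\sum_{l\ne i}(x_l-y_l)\big)$.*

*(a) $\Pr(\xi_i=\pm1)=w(k_i)(1\pm\beta_i)$.*

*(b) There is $\beta\in(0,1]$, depending only on the state, such that*

$$\beta\asymp V^{-1/2},\qquad\beta=(\pi V)^{-1/2}+O(V^{-3/2}),\qquad0\le\beta_i-\beta\lesssim w(k_i)V^{-3/2}.$$

*(c) For every function $f$ of the level,*

$$\mathbb E\Big(\Delta\sum_if(k_i)\Big)^2\lesssim\sum_iw(k_i)\big(\nabla^+f(k_i)^2+\nabla^-f(k_i)^2\big)+\Big(\sum_iw(k_i)\nabla^2f(k_i)\Big)^2.$$

The proof is in Appendix B.1.

### 4.1 Upper bound for the cGA

We measure the distance to the optimum by

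$$M=\sum_i(1-k_i/m),\qquad\nu=\frac{K^2w_0}{m}M.$$

Initially $\nu=(1+o(1))K/2$, and always $\nu\lesssim m$. Our reference is the part of $\nu$ contributed by the lower border:

$$\mu=\frac{K^2w_0}{m}N_0\le\nu.$$

Let $f_j(k)=\binom{m-k}{j}/\binom mj$. For $1\le j\le m-1$, define

$$\psi_j=j(f_j-f_{j+1}),\qquad e_j=\sum_i\psi_j(k_i),\qquad g_j=e_j-\mu.$$

The last two definitions extend to $j=0,m$ by setting $\psi_0=\psi_m=0$. Sums over $j$, including $\|g\|^2=\sum_jg_j^2$, run from $1$ to $m-1$. The statistic $v=e_1$ is essentially the sampling variance:

$$V=\frac{m(m-1)}{K^2}\,v+nw_0.\tag{6}$$

Put

$$\Xi=\sum_j\frac{g_j^2}{2j},\qquad\delta=|\sqrt v-\sqrt\nu|.$$

The central estimate forces the variance to follow $\nu$.

**Lemma 2.** *In every state,*

$$\mathbb E\Delta\Xi\le-\frac{c\,\Xi}{m^2}-\frac{c\,\delta^3}{m}+\frac{C(\Lambda\nu+\sqrt m)}{m}.$$

It follows that $\sqrt\nu$ decreases at an almost constant speed.

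**Lemma 3.** *Start from any state, with values $\nu_0,\Xi_0$. Let*

$$u=\max(\nu_0,\sqrt m),\qquad\tau=\lceil n\sqrt{\pi u}\rceil,\qquad\bar\nu_t=\Big(\sqrt{\nu_0}-\frac{t}{n\sqrt\pi}\Big)_+^2.$$

*Then $\Xi_0\lesssim n^2$, $\mathbb E\Xi_\tau\lesssim m^2\Lambda$, and*

$$\mathbb E\max_{t\le\tau}|\nu_t-\bar\nu_t|\lesssim u^{6/7}+\frac{m^{5/3}\,\Xi_0^{1/3}}{n}.$$

A separate argument handles the end of the run, when few bits recover at a time.

**Lemma 4.** *From any state, the expected time to sample the optimum is $O(n\nu\ln m+n\ln n)$.*

**Theorem 1.** *Under (3), $\mathbb ET=O(n\sqrt K+n\ln n)$. If also $K=o(\sqrt n)$, then*

$$\mathbb ET\le(1+o(1))\,n\sqrt{\pi K/2}+O(n\ln n).$$

These results are proved in Appendix B.

### 4.2 Lower bound for the cGA

Applied to the initial state, Lemma 3 gives

$$\mathbb E\max_{t\le\tau}|\nu_t-\bar\nu_t|\lesssim K^{6/7}+K(K^2/n)^{1/3}.\tag{7}$$

Fix $\varepsilon\in(0,1)$. Up to time $(1-\varepsilon)n\sqrt{\pi\nu_0}$ we have $\bar\nu_t\ge\varepsilon^2\nu_0$. By (7) and Markov's inequality, $\nu_t\ge\varepsilon^2\nu_0/2$ throughout this period, except with probability

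$$O\big(\varepsilon^{-2}(K^{-1/7}+(K^2/n)^{1/3})\big).$$

In a state with $\nu\ge\varepsilon^2\nu_0/2$, we have $\sum_i(1-p_i)\gtrsim\varepsilon^2n$. An iteration then samples the optimum with probability at most $2e^{-c\varepsilon^2n}$. A union bound over the period proves the following theorem, with $\varepsilon=1/2$ for the first claim and arbitrarily small $\varepsilon$ for the second.

**Theorem 2.** *There is $c_0>0$ such that $\mathbb ET=\Omega(n\sqrt K)$ for $C_0\ln n\le K\le c_0\sqrt n$. If also $K=o(\sqrt n)$, then with probability $1-o(1)$,*

$$T\ge(1-o(1))\,n\sqrt{\pi K/2}.$$

Together with Theorem 1 and (2), this gives two consequences.

**Corollary 1.** *For $C_0\ln n\le K\le c_0\sqrt n$,*

$$\mathbb ET=\Theta(n\sqrt K+n\ln n).$$

*If $K=\omega(\ln^2n)$ and $K=o(\sqrt n)$, then $\mathbb ET=(1+o(1))\,n\sqrt{\pi K/2}$.*

**Corollary 2 (bimodality).** *The expected runtime is:*

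- *$\Theta(n\ln n)$ for $C_0\ln n\le K\lesssim\ln^2n$;*
- *$\Theta(n^{5/4})$ for $\sqrt n\lesssim K\le c_0\sqrt n$;*
- *$\Theta(n\ln n)$ for $C_1\sqrt n\ln n\le K\lesssim\sqrt n\ln n$.*

## 5 Conclusion

Under genetic drift, the sampling variance of the cGA settles at about $K$ times the fraction of wrong bits. We proved this by comparing the algorithm's statistics with a reference supplied by its own state, and obtained matching runtime bounds.

We have not determined the best value of $C_0$ or the constant in the $n\ln n$ term. In the transition between $c_0\sqrt n$ and $C_1\sqrt n\ln n$, our upper bound holds but we do not claim that it is tight.

## A Proof Sketch for Theorem 1

Up to small errors, the statistics $e_j$ follow a linear system with a source at the lower border. Both the system and the source depend on $\beta$. Subtracting $\mu$ removes the source exactly, and the remaining system dissipates $\Xi$ for every $\beta\in[0,1]$. Hence $V\approx\nu$ on average.

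The sum of the levels grows by about $2\beta V\approx2\sqrt{V/\pi}$ per iteration. So $\sqrt\nu$ falls from $\sqrt{K/2}$ at speed $1/(n\sqrt\pi)$. Once $\nu$ is much smaller than $\sqrt K/\ln K$, it is enough to follow one recovering bit at a time.

## B Detailed Proof of Theorem 1

Call the $\tau$ iterations of Lemma 3 a *window*. We run six consecutive windows, letting the process continue after the optimum has been sampled. Note that $\bar\nu_\tau=0$ in each window.

The first window has length $(1+o(1))n\sqrt{\pi K/2}$. At its end $\mathbb E\nu=O(m)$. If $K=o(\sqrt n)$, then $\mathbb E\nu=o(m)$ by (7).

Every later window starts with $\mathbb E\Xi\lesssim m^2\Lambda$. By (4),

$$m^{5/3}(m^2\Lambda)^{1/3}/n\lesssim m^{3/7}.$$

By Lemma 3 and Jensen's inequality, the values $\nu,\nu'$ at the start and end of such a window satisfy

$$\mathbb E\nu'\lesssim(\mathbb E\nu+\sqrt m)^{6/7}.$$

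The expected length of the window is $O\big(n(\mathbb E\nu+\sqrt m)^{1/2}\big)$. The five later windows therefore take expected time $O(n\sqrt m)$, and $o(n\sqrt m)$ if $K=o(\sqrt n)$.

Since $(6/7)^5<0.47$, they end with $\mathbb E\nu\lesssim m^{0.47}$. By Lemma 4, the remaining expected time is

$$O(nm^{0.47}\ln m+n\ln n)=o(n\sqrt K)+O(n\ln n).\qquad\blacksquare$$

### B.1 Proof of Lemma 1

**(a)** By (1) and (5), $\mathbb E\xi_i=2\,\mathbb E[x_i\operatorname{sgn}(|x|-|y|)]$. The event $x_i=y_i=1$ contributes zero by symmetry, so $\mathbb E\xi_i=2w(k_i)\beta_i$. Also $\mathbb E\xi_i^2=2w(k_i)$. These two moments determine the law of $\xi_i$.

**(b)** The sum $D=\sum_{l\ne i}(x_l-y_l)$ is symmetric, so $\beta_i=\Pr(D=0)+\Pr(D=1)$. With $q_l=2w(k_l)(1-\cos\omega)\in[0,1]$, Fourier inversion gives

$$\beta_i=\frac1{2\pi}\int_{-\pi}^{\pi}(1+\cos\omega)\prod_{l\ne i}(1-q_l)\,d\omega.$$

Define $\beta$ by the same integral with the product over all $l$. Since $V-w(k_i)\ge V/2$, both products are at most $e^{-cV\omega^2}$. Therefore

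$$0\le\beta_i-\beta\lesssim w(k_i)\int\omega^2e^{-cV\omega^2}d\omega\lesssim w(k_i)V^{-3/2}.$$

Replace the factors $1-q_l$ by $e^{-q_l}$ one at a time, and use $\sum_lq_l=V\omega^2+O(V\omega^4)$. This gives

$$\prod_l(1-q_l)=e^{-V\omega^2}+O\big(V\omega^4e^{-cV\omega^2}\big).$$

As $1+\cos\omega=2+O(\omega^2)$, integration yields $\beta=(\pi V)^{-1/2}+O(V^{-3/2})$. For $|\omega|\le1$ the product is at least $e^{-2V\omega^2}$, so $\beta\gtrsim V^{-1/2}$ for all $V\ge1/2$.

**(c)** The increment equals

$$\frac s2\sum_i(x_i-y_i)(\nabla^+f-\nabla^-f)(k_i)+\frac12\sum_i(x_i-y_i)^2\nabla^2f(k_i).$$

The common sign $s$ disappears when the first term is squared. Both sums have independent summands, and those of the first are centred. The bound follows. ∎

### B.2 Properties of the test functions

For a sequence $a=(a_0,\dots,a_m)$ and $1\le j\le m-1$, define

$$B_j(a)=(1-\beta)\big(ja_{j-1}-(j+1)a_j\big)+2\beta\big((m-j-1)a_{j+1}-(m-j)a_j\big).$$

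**Lemma 5.** *For $1\le j\le m-1$ and $0\le k\le m$:*

*(i) $\psi_j(0)=\psi_j(m)=0$, $\psi_j(1)=j/m$, $0\le\psi_j\le j\psi_1$, and $\psi_j\lesssim1$.*

*(ii) If $k\ge1$, then $\sum_j\psi_j(k)/j=1-k/m$ and $\sum_j\psi_j(k)=(m-k)/(k+1)$.*

*(iii) $|\nabla^\pm\psi_j(k)|\lesssim(j/m)e^{-jk/(2m)}$. If $0<k<m$, then $|\nabla^2\psi_j(k)|\lesssim(j/m)^2e^{-jk/(2m)}$.*

*(iv) $k(m-k)\big[(1+\beta)\nabla^+\psi_j(k)+(1-\beta)\nabla^-\psi_j(k)\big]=jB_j(\psi(k))$.*

*Proof.* We have

$$\psi_j(k)=\frac{jk}{m-j}f_j(k)=\frac{jk}{m}R(k),\qquad R(k)=\binom{m-k}{j}\Big/\binom{m-1}{j}.$$

For $k\ge1$, $R(k)$ is either zero or a product of $j$ factors in $[0,1]$, each at most $(m-k)/(m-1)$. Hence $R(k)\le(m-k)/(m-1)$ and $R(k)\le e^{-j(k-1)/m}$. This gives (i).

The first sum in (ii) telescopes. Since $f_j(k)=\binom{m-j}{k}/\binom mk$, summation by parts turns the second into

$$\sum_jf_j(k)=\binom m{k+1}\Big/\binom mk=\frac{m-k}{k+1}.$$

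For $j>m/2$, (iii) follows from $\psi_j(k)\lesssim e^{-jk/(2m)}$. For $j\le m/2$, we have $R(k)\le2e^{-jk/m}$. The forward difference ($r=1$) and the central second difference ($r=2$) of $R$ have absolute value

$$\binom{m-k-1}{j-r}\Big/\binom{m-1}{j}\le(2j/m)^re^{-(j-r)k/m}.$$

The product rule gives (iii).

Finally, Pascal's rule gives, for $1\le j\le m$,

$$k(m-k)\nabla^+f_j=-(m-j)\psi_j,\qquad k(m-k)\nabla^2f_j=j\psi_{j-1}.$$

The operator in brackets in (iv) is $2\beta\nabla^++(1-\beta)\nabla^2$. Apply it to $j(f_j-f_{j+1})$. ∎

### B.3 Proof of Lemma 2

We start from

$$\mathbb E\Delta\Xi=\sum_j\frac{g_j\,\mathbb E\Delta g_j}{j}+\sum_j\frac{\mathbb E(\Delta g_j)^2}{2j}.\tag{8}$$

Put $Y=1+\mu+\|g\|/\sqrt m$. By Lemma 5(ii) and Cauchy–Schwarz,

$$\sum_{i:k_i\ge1}\frac{m-k_i}{m(k_i+1)}=\frac1m\sum_je_j\le Y.$$

Since $w(k)\lesssim k(m-k)/m^2$ for $0<k<m$, it follows that

$$\sum_{i:1\le k_i\le m/2}\frac1{k_i}\lesssim Y,\qquad\sum_i\frac{w(k_i)}{(k_i+1)^2}\lesssim\frac Ym.\tag{9}$$

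In the second sum, the two borders contribute $O(\mu/m)$ and $O(1/m^2)$.

**The main term.** By Lemma 1(a),

$$\mathbb E\Delta e_j=\sum_iw(k_i)\big[(1+\beta_i)\nabla^+\psi_j(k_i)+(1-\beta_i)\nabla^-\psi_j(k_i)\big].$$

Replace $\beta_i$ by $\beta$, and split $w(k)$ into $k(m-k)/K^2$ and $w_0$. By Lemma 5(iv), the first part contributes $jB_j(e)/K^2$. The second part, restricted to level $0$, contributes $j(1+\beta)\mu/K^2$.

Now $B_j(1,\dots,1)=-(1+\beta)$. Hence, whatever the value of $\beta$,

$$B_j(e)+(1+\beta)\mu=B_j(g).$$

We may thus write $\mathbb E\Delta g_j=jB_j(g)/K^2+r_j$, where $r_j$ collects the omitted terms.

Using $ab\le(a^2+b^2)/2$ and $g_0=-\mu$, we obtain

$$\sum_jg_j\big(jg_{j-1}-(j+1)g_j\big)\le\tfrac12\mu^2-\tfrac12\|g\|^2,$$

$$\sum_jg_j\big((m-j-1)g_{j+1}-(m-j)g_j\big)\le-\tfrac{m-1}2g_1^2-\tfrac12\|g\|^2.$$

Since $\mu\lesssim m$, these give

$$\frac m{K^2}\sum_jg_jB_j(g)\le-\frac{\beta g_1^2}2-\frac{\|g\|^2}{3m}+C\mu.\tag{10}$$

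**The omitted terms.** There are three.

1. *Replacing $\beta_i$ by $\beta$.* We have $w(k)\lesssim(k+1)/m$, so $w(k)|\nabla^\pm\psi_j(k)|\lesssim1/m$ by Lemma 5(iii). By Lemma 1(b), the error is $O(V^{-1/2}/m)$.
2. *The part $w_0$ at levels $k\ge1$.* By Lemma 5(iii) and (9), levels up to $m/2$ contribute $O(Y/n)$. Higher levels contribute $O(je^{-j/4}/m)$.
3. *The drift of $\mu$.* Its absolute value is $O\big(\frac mn(w(1)N_1+w_0N_0)\big)=O(Y/n)$.

Therefore

$$m\sum_j\frac{|g_jr_j|}{j}\lesssim\frac1{\sqrt V}\sum_j\frac{|g_j|}j+\frac{mY}n\|g\|+\sum_j|g_j|e^{-j/4}.\tag{11}$$

Fix a small constant $\varepsilon>0$. Lemma 5(i) gives $|g_j|\le jv+\mu$, so the last term of (11) is $O(v+\mu)$.

For the first term, split the sum at $J=\lceil\sqrt{m/V}\rceil$ and apply Cauchy–Schwarz above $J$. The result is at most

$$\frac{Jv+\mu(1+\ln m)}{\sqrt V}+\frac{\|g\|}{\sqrt{VJ}}\le\varepsilon\frac{\|g\|^2}m+C_\varepsilon(\sqrt m+v+\mu\ln m).$$

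Here we used $V\asymp1+v$ and $m/(VJ)\lesssim\sqrt m$.

By (4) and $1+\mu\lesssim m$, the middle term satisfies

$$\frac{m(1+\mu)}n\|g\|+\frac{\sqrt m}n\|g\|^2\le2\varepsilon\frac{\|g\|^2}m+C_\varepsilon\Lambda(1+\mu).$$

**Second moments.** Lemma 5(iii) gives

$$\sum_j\frac{\nabla^\pm\psi_j(k)^2}{j}\lesssim\frac1{(k+1)^2}.$$

It also gives $|\nabla^2\psi_j(k)|\lesssim(k+1)^{-2}$ for $k<m$, and $|\nabla^2\psi_j(m)|\lesssim1/m$. By Lemma 1(c) and (9),

$$\sum_j\frac{\mathbb E(\Delta e_j)^2}j\lesssim\frac Ym+\frac{Y^2\ln m}{m^2},\qquad\mathbb E(\Delta\mu)^2\lesssim\frac{m^2}{n^2}\Big(\frac Ym+\frac{Y^2}{m^2}\Big).$$

So $m$ times the last sum in (8) is $O(Y+Y^2\ln m/m)$. This is at most $\varepsilon\|g\|^2/m+C_\varepsilon(1+\mu)\ln m$.

Choose $\varepsilon$ small enough for (10) to absorb all multiples of $\|g\|^2/m$. As $\Lambda\lesssim\sqrt m$,

$$m\,\mathbb E\Delta\Xi\le-\tfrac12\beta(v-\mu)^2-c\|g\|^2/m+C(\Lambda\mu+v+\sqrt m).\tag{12}$$

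**From $\mu$ to $\nu$.** By Lemma 5(ii),

$$0\le\nu-\mu=\frac{K^2w_0}m\sum_j\frac{e_j}j\lesssim\frac mn(\mu\ln m+\|g\|).$$

By (4), $(\nu-\mu)^2=o(\mu+\|g\|^2/m)$. Moreover, $(1+v)^{-1/2}\lesssim\beta\le1$ gives

$$\beta(v-\mu)^2\ge\frac{c(v-\nu)^2}{\sqrt{1+v}}-(\nu-\mu)^2.$$

If $\delta\ge1$, then $\sqrt v+\sqrt\nu\ge\max(\delta,\sqrt v,1)$. Hence in all cases

$$\delta^3\le1+\frac{2(v-\nu)^2}{\sqrt{1+v}}.$$

Finally, $v\le2\nu+2\delta^2\le2\nu+\varepsilon\delta^3+C_\varepsilon$ and $\|g\|^2\ge2\Xi$. Substituting these bounds in (12) proves the lemma. ∎

### B.4 Proof of Lemma 3

Lemma 5 gives $e_j\lesssim n$ and $\sum_je_j/j\le n$. Hence $\Xi\lesssim n^2+\mu^2\ln m\lesssim n^2$ in every state.

**The drift of $\nu$.** Clipping changes the drift of $\sum_ik_i$ by $O(nw_0)=O(1)$. By Lemma 1, this drift is $2\sqrt{V/\pi}+O(1)$. By (6), $\sqrt V=\sqrt\nu+O(1+\delta)$. With $\alpha=2/(n\sqrt\pi)$, we get

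$$\mathbb E\Delta\nu\le C/n,\qquad\mathbb E\Delta\nu=-\alpha\sqrt\nu+O\big((1+\delta)/n\big).\tag{13}$$

Lemma 1(c) also gives $\mathbb E(\Delta\nu)^2\lesssim V/n^2\lesssim1/n$.

**The average of $\delta$.** By (13), $\mathbb E\nu_t\lesssim u$ for $t\le2\tau$. In this range Lemma 2 yields

$$\mathbb E\Xi_t\lesssim\Xi_0e^{-ct/m^2}+m\Lambda u.$$

By (4), $\tau/m^2\ge n^{0.1}$, so $\mathbb E\Xi_\tau\lesssim m^2\Lambda$.

Sum Lemma 2 over the block of $m^2$ iterations starting at time $rm^2<\tau$. This gives

$$\sum_{t\text{ in block}}\mathbb E\delta_t^3\lesssim m\,\Xi_0e^{-cr}+m^2\Lambda u.$$

Apply Hölder's inequality in each block and sum over $r$:

$$\sum_{t<\tau}\mathbb E\delta_t\lesssim m^{5/3}\Xi_0^{1/3}+\tau(\Lambda u)^{1/3}.\tag{14}$$

**Comparison with $\bar\nu$.** We have $\bar\nu_{t+1}=\bar\nu_t-\alpha\sqrt{\bar\nu_t}+O(\alpha^2)$. Define $\rho_t$ by

$$\nu_t-\bar\nu_t=-\alpha\sum_{l<t}(\sqrt{\nu_l}-\sqrt{\bar\nu_l})+\rho_t,$$

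and let $\rho^*=\max_{t\le\tau}|\rho_t|$. By Doob's inequality, the martingale part of $\rho$ contributes $O(\sqrt{\tau/n})=O(u^{1/4})$ to $\mathbb E\rho^*$. The rest is bounded by (13) and (14), so

$$\mathbb E\rho^*\lesssim\Lambda^{1/3}u^{5/6}+m^{5/3}\Xi_0^{1/3}/n.$$

The first term is $O(u^{6/7})$ because $u\ge\sqrt m$.

Suppose $\nu_t>\bar\nu_t$, and let $l<t$ be the last time with $\nu_l\le\bar\nu_l$. All summands after $l$ are positive, so

$$\nu_t-\bar\nu_t\le2\rho^*+\alpha\sqrt{\bar\nu_l}\le2\rho^*+1.$$

The case $\nu_t<\bar\nu_t$ is symmetric. ∎

### B.5 Proof of Lemma 4

Put $z_i=1-k_i/m$ and $S=\sum_iz_i(1-z_i)$. Then $V\asymp1+S$ and $V\le1+S$. By Lemma 1(b), we can choose constants $S_0\ge2$ and then $\kappa\in(0,1/2]$ such that:

- $\beta V\ge7$ whenever $S\ge S_0-1$;
- $\beta\ge2\kappa$ whenever $S\le2S_0$;
- $4\kappa e^{8S_0+4}\le1$.

Call a state, and the iteration starting from it, *productive* if $S\ge S_0$ or some $z_i$ lies in $[1/2,3/4]$.

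**A potential.** Let $\gamma=\kappa m$ and define

$$\chi(a)=\frac{\ln(1+e^{\gamma a})}{\gamma},\qquad\varphi(z)=2\int_{-\infty}^z\chi(a-\tfrac14)\,da,$$

$$F=\sum_i\varphi(z_i),\qquad\Phi=F+\chi(S-S_0)\ge0.$$

We have $0\le\varphi''\le\min(2,\gamma\varphi')$. On $[0,1]$, $\varphi\le1$ and $\varphi'\le2$. For $z\le1/8$, both $\varphi$ and $\varphi'$ are at most $e^{-cm}$. We claim that, for $C_0$ large enough,

$$\mathbb E\Delta\Phi\le-\frac cm\mathbf 1[\text{productive}]+n^{-10}.\tag{15}$$

Let $\sigma=\chi'(S-S_0)\in(0,1)$, and let $N'$ be the number of positions where $x$ and $y$ differ. Then $|\Delta S|\le N'/m$ and $\mathbb Ee^{N'}\le e^{4V}$. Also $\chi''=\gamma\chi'(1-\chi')$ and $|(\ln\chi'')'|\le\gamma$. Taylor's formula and $N'^2e^{\kappa N'}\le8e^{N'}$ give

$$\mathbb E\Delta\Phi\le(1-\sigma)\mathbb E\Delta F+\sigma\,\mathbb E\Delta(F+S)+\frac{4\kappa}m\sigma(1-\sigma)e^{4S+4}.\tag{16}$$

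The function $\varphi(z)+z(1-z)$ is concave on $[0,1]$, with slope in $[1/2,2]$. Moreover,

$$m\,\mathbb E\Delta z_i\le-2\beta w(k_i)+2w_0\mathbf 1[k_i=m].$$

Therefore $\mathbb E\Delta(F+S)\le(4-\beta V)/m$.

Within distance $1/m$ of $z$ we have $\varphi''\le2\kappa m\varphi'(z)$. So for $k_i<m$,

$$\mathbb E\Delta\varphi(z_i)\le\frac2m(\kappa-\beta)\,w(k_i)\varphi'(z_i).$$

Clipping at level $0$ only reduces the left side. The bits at level $m$ contribute at most $e^{-cm}$ in total.

If $S\le2S_0$, these bounds turn (16) into

$$\mathbb E\Delta\Phi\le-(1-\sigma)\frac{2\kappa}m\sum_{i:k_i<m}w(k_i)\varphi'(z_i)-\frac{2\sigma}m+Ce^{-cm}.$$

Here we used $\beta V\ge7$ when $S\ge S_0-1$, and $\sigma\le e^{-\gamma}$ otherwise. In a productive state, either $\sigma\ge1/2$, or $\sigma<1/2$ and the sum is at least $1/12$. This gives (15) for large $C_0$.

If $S>2S_0$, then $1-\sigma\le e^{-\gamma S/2}$. Since $\mathbb E\Delta F\lesssim V/m$, the first and third terms of (16) total at most $1/m$. The second is at most $-2/m$. This completes the proof of (15).

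**Unproductive states.** Consider an unproductive state, and let $L$ be the number of bits with $z_i>3/4$. Only $O(1)$ bits have $z_i\in[1/8,3/4]$, so $\Phi\le L+C$.

If $L=0$, then all $p_i\ge1/2$ and $\sum_i(1-p_i)\le2V=O(1)$. The next iteration samples the optimum with probability at least $c$.

Suppose $L\ge1$, so that $L\gtrsim1+\Phi$. We show that, with probability at least $c$, the next

$$H=\Big\lceil C\Big(m\ln m+\frac n{1+\Phi}\Big)\Big\rceil$$

iterations include at least $cm$ productive ones.

If one of the $L$ bits is above level $0$, tag it. Otherwise wait for one to rise. In each iteration of this wait, the samples differ in exactly one of these bits with probability $2w_0L(1-2w_0)^{L-1}\gtrsim L/n$. Given this event, that bit rises with probability at least $1/2$, by symmetry of the other bits. So with probability at least $1/2$, within $Cn/L$ iterations we can tag a bit at a level in $[1,m/4)$.

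Let $k_*=\lceil1/\kappa\rceil\ge2$ and $h(k)=1/(k+k_*)$. While the tagged bit $i$ is at a level $k\in[1,m/2]$, we have $k/(3m)\le w(k)\le2k/m$ and

$$\frac{\mathbb E\Delta h}{h}=\frac{2w(k)\big(1-\beta_i(k+k_*)\big)}{(k+k_*)^2-1}.$$

This is always at most $1/m$. In unproductive states $\beta_i\ge2\kappa$, and it is at most $-c_1/m$ for a constant $c_1>0$.

Let $A$ and $U$ count the productive and unproductive iterations since tagging, and put $\theta=1/(4(k_*+1))$. Stop when the bit reaches level $0$, when $A\ge\theta m$, or after $\lceil Cm\ln m\rceil$ iterations. The bit cannot pass $m/2$ before then, because every iteration it spends in $[m/4,m/2]$ is productive. Hence

$$h(k)\exp\big((c_1U-A)/m\big)$$

is a supermartingale up to the stop, with initial value at most $1/(k_*+1)$.

If we stop with $A<\theta m$, its final value is at least $e^{-\theta}/k_*$. This is immediate at level $0$, and holds at the time limit when $C$ is large. This event therefore has probability at most

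$$e^\theta\frac{k_*}{k_*+1}\le e^{-3\theta}<1.$$

This proves the assertion about the $H$ iterations. By (15), they decrease $\Phi$ by at least a positive constant in expectation.

**Summation.** Let $Q(a)=am\ln m+n\ln(1+a)$. This function is increasing and concave, and $H\asymp Q'(\Phi)\lesssim n$. Divide the run into stages according to the current state.

- A productive state starts a stage of one iteration.
- An unproductive state with $L\ge1$ starts a stage of $H$ iterations.
- An unproductive state with $L=0$ starts a stage of one iteration.

By concavity, a stage of either of the first two types decreases $Q(\Phi)$ in expectation by at least $c$ times its length. A stage of the third type increases it by at most $1$ in expectation. The expected number of stages of the third type up to time $T$ is $O(1)$.

Since $Q(\Phi)\ge0$, summing over the stages begun before the optimum is sampled gives $\mathbb ET\lesssim1+Q(\Phi)$, with $\Phi$ evaluated at the starting state. Finally, $\Phi\lesssim1+M$ and $mM\lesssim n\nu$. Thus $\mathbb ET\lesssim n\nu\ln m+n\ln n$. ∎

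## References

- Dang, D.-C., Lehre, P. K., and Nguyen, P. T. H. (2019). Level-based analysis of the univariate marginal distribution algorithm. *Algorithmica*, 81.
- Droste, S. (2006). A rigorous analysis of the compact genetic algorithm for linear functions. *Natural Computing*, 5.
- Gajane, P., Urvoy, T., and Clérot, F. (2015). A relative exponential weighing algorithm for adversarial utility-based dueling bandits. *ICML*. Extended version: arXiv:1601.03855.
- Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14.
- Harik, G. R., Lobo, F. G., and Goldberg, D. E. (1999). The compact genetic algorithm. *IEEE Transactions on Evolutionary Computation*, 3.
- Krejca, M. S., and Witt, C. (2020). Theory of estimation-of-distribution algorithms. In *Theory of Evolutionary Computation*. Springer.
- Krone, S. M., and Neuhauser, C. (1997). Ancestral processes with selection. *Theoretical Population Biology*, 51.
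- Lengler, J., Sudholt, D., and Witt, C. (2021). The complex parameter landscape of the compact genetic algorithm. *Algorithmica*, 83.
- Ollivier, Y., Arnold, L., Auger, A., and Hansen, N. (2017). Information-geometric optimization algorithms: A unifying picture via invariance principles. *Journal of Machine Learning Research*, 18.
- Sudholt, D., and Witt, C. (2019). On the choice of the update strength in estimation-of-distribution algorithms and ant colony optimization. *Algorithmica*, 81.
- Witt, C. (2019). Upper bounds on the running time of the univariate marginal distribution algorithm on OneMax. *Algorithmica*, 81.
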